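# Grounding Universal Theories with Near-Optimal Bounds on Ordered and Well-Quasi-Ordered Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A grounder turns a first-order theory and a finite input structure into an equivalent propositional theory. Its output can be made smaller by adding bounds: conditions on the input that say which instances of a formula are needed. Existing methods derive such conditions automatically, but give no guarantee relative to the best possible choice.

We prove such a guarantee for function-free universal theories. If the input consists of a linear order and unary predicates, we compute from the theory alone first-order bounds that preserve all models and that, on every input, keep at most a constant times the minimum number of instances. The grounding is produced in time linear in the input plus this minimum. It is also within a constant factor of every equivalent CNF with clauses of bounded length and no auxiliary atoms. The constants depend on the theory and the clause length, and may be very large.

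We then extend the method, with a polylogarithmic factor and polynomial running time, to coloured graphs from any hereditary 2-well-quasi-ordered class. Among hereditary classes of bounded clique-width, no other class admits such a result for all universal theories, unless NP ⊆ P/poly.

## 1. Introduction

Model generators and answer set solvers usually begin by instantiating a first-order theory over a finite domain. The size of the resulting *grounding* often decides whether a problem can be solved at all. Experienced modellers therefore attach conditions to their formulas that stop the grounder from producing instances they know to be unnecessary.

Wittocx, Mariën, and Denecker (2010) showed how to derive conditions of this kind, called *bounds*, from the theory. Lifted unit propagation (Vaezipoor, Mitchell, & Mariën, 2011) derives similar information from the theory and the data together. Both methods shrink the grounding by finding atoms that have the same truth value in all models. This leaves open whether an algorithm can do as well as the best modeller, and whether first-order conditions suffice to describe a smallest grounding.

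**Example 1.** Suppose the input is an ordered domain with predicates $Job$ and $Work$, which mark $p$ jobs and $m$ working days. The following sentence says that jobs are finished in order and remain finished:

$$\forall j\,j'\,t\,t'\ \big(Job(j)\land Job(j')\land Work(t)\land Work(t')\land j'\le j\land t\le t'\land Done(j,t)\supset Done(j',t')\big).$$

Evaluating the input predicates leaves $\Theta(p^2m^2)$ clauses. The empty and the full relation $Done$ are both models, so no atom has a fixed value and the methods above remove nothing more. Yet fewer than $2pm$ instances suffice: those where $j=j'$ and $t,t'$ are consecutive working days, and those where $t=t'$ and $j',j$ are consecutive jobs.

Other sentences need other conditions. Suppose that for all $x<y<z$, an even number of the atoms $P(x,y)$, $P(y,z)$, $P(x,z)$ must be true. Then it suffices to let $x$ be the first element. For transitivity, on the other hand, no instance on three distinct elements can be left out.

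We show that one method finds essentially all savings of this kind. Let $T$ be a function-free universal theory, and let $\mathrm{opt}(I)$ be the least number of its instances that are equivalent to $T$ on an input $I$ with $n$ elements.

- For inputs consisting of a linear order and unary predicates, one can compute from $T$ first-order bounds that keep $O(\mathrm{opt}(I))$ instances on **every** input. The grounding is produced in time $O(n+\mathrm{opt}(I))$ (Theorem 21). It is within a constant factor of any equivalent CNF of bounded clause length over the same atoms.
- On these inputs, the optimal worst-case size is zero or $\Theta(n^e)$ for a computable integer $e$ (Corollary 22). The omitted instances can be recovered by resolution of bounded width (Corollary 23).
- For labelled well-quasi-ordered classes of binary structures, given with a decomposition of bounded width, a polylogarithmic factor is achievable in polynomial time (Theorem 25). This covers forests with their ancestor relation, series-parallel orders, and all hereditary 2-well-quasi-ordered graph classes.
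- For hereditary graph classes of bounded clique-width, 2-well-quasi-ordering is also necessary, unless NP ⊆ P/poly (Corollary 28).

The proof uses structures that almost satisfy $T$. If all false instances in such a structure touch each of a few regions of the domain, then every correct grounding needs an instance that touches them all. We arrange the regions in a shallow tree, so that one instance can serve only few tuples of regions. We then show that a few instances for each such tuple imply the whole theory.

Section 2 fixes notation and Section 3 defines the optimization problem. Section 4 presents the general construction. We apply it to labelled orders in Section 5 and to other inputs in Section 6. Related work and conclusions follow.

## 2. Preliminaries

### 2.1 Universal Theories

Vocabularies are finite and contain only predicate symbols of positive arity. Structures are finite and nonempty. We fix a vocabulary $\Sigma$ and an *input vocabulary* $\sigma\subseteq\Sigma$. An *input* is a $\sigma$-structure $I$, with domain $D$ of size $n$. An *expansion* of $I$ additionally interprets $\Sigma\setminus\sigma$. Two theories are *$I$-equivalent* if the same expansions of $I$ satisfy them. We write $J|U$ for the substructure of $J$ induced by $U$.

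A *universal theory* is a finite set of sentences $\forall\overline x\ C[\overline x]$, where $C$ is a nonempty disjunction of literals. Equality is allowed. Every function-free universal sentence can be put in this form. Throughout, $T$ is a universal theory with at most $k$ variables per clause. Constants hidden in $O(\cdot)$ may depend on $T$ and on the class of inputs, but not on $I$.

An *instance* is a clause $C[\overline x]$ of $T$ together with a tuple $\overline d$ of values for $\overline x$. Its *support* is the set of entries of $\overline d$. A *violation* of a $\Sigma$-structure $M$ is the support of an instance that is false in $M$. The violations of $M|U$ are exactly the violations of $M$ that are contained in $U$.

We write $J\equiv_\rho J'$ if $J$ and $J'$ satisfy the same first-order sentences of quantifier rank at most $\rho$. This relation has finitely many classes and is characterized by the $\rho$-round Ehrenfeucht–Fraïssé game (see Libkin, 2004).

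### 2.2 Well-Quasi-Ordered Inputs

A *colouring* of a structure interprets finitely many new unary predicates. A class is *hereditary* if it is closed under isomorphism and substructures. We call a hereditary class *labelled well-quasi-ordered* (*lwqo*) if, for every finite set of new unary predicates, the colourings of its members contain no infinite antichain under embeddings.

A *labelled order* is a structure consisting of a linear order $<$ and unary predicates. We identify it with a word. The labelled orders over a fixed vocabulary form an lwqo class (Higman, 1952).

We use the following standard consequence of the definition.

**Lemma 1.** *Let $\mathcal K$ be an lwqo class of $\sigma$-structures, and let $\Psi$ be a universal sentence over $\Sigma$ and some new unary predicates. There is a number $R$ such that a colouring of a member of $\mathcal K$ has an expansion satisfying $\Psi$ whenever all its substructures with at most $R$ elements have one.*

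*Proof.* The minimal colourings without such an expansion form an antichain, so there are finitely many up to isomorphism. Let $R$ bound their sizes. Every colouring without such an expansion contains a minimal one. □

## 3. Selections and Bounds

**Definition 2.** A *selection* for $I$ is a set of instances. It is *complete* if it is $I$-equivalent to $T$. The least size of a complete selection is denoted by $\mathrm{opt}(I)$.

A complete selection $S$ gives a grounding with at most $|S|$ clauses, by evaluating all equalities and input atoms and simplifying. The selection of all instances gives the usual *reduced grounding* $\mathrm{Gr}_{\mathrm{red}}(T,I)$.

**Definition 3.** A *selection bound* $\beta$ assigns a first-order $\sigma$-formula $\beta_C[\overline x]$ to each clause $C[\overline x]$ of $T$. We write $T^\beta$ for the theory consisting of the sentences $\forall\overline x\ (\beta_C\supset C)$.

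On input $I$, the theory $T^\beta$ selects the instances whose tuple satisfies $\beta_C$. In the terminology of Wittocx et al. (2010), $\neg\beta_C$ is a certainly true bound for $C$, and $T^\beta$ is the corresponding c-transformation. In general, axioms asserting the bounds have to be added to recover $T$. We look for bounds for which $T^\beta$ already implies these axioms on the intended inputs.

A grounding need not be a selection. For instance, fixing some atoms and simplifying produces unit clauses and shortened instances. The next proposition shows that on lwqo inputs this gains at most a constant factor, even if all atoms with a fixed value are known.

**Proposition 4.** *Let $\mathcal K$ be lwqo and $w\in\mathbb N$. There is a constant $\gamma_w$ with the following property. If $I\in\mathcal K$ and $F$ is a set of ground clauses over $\Sigma$, each with at most $w$ literals, that is $I$-equivalent to $T$, then $\mathrm{opt}(I)\le\gamma_w|F|$.*

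*Proof.* Write a clause of $F$ as $E[e_1,\dots,e_p]$, where $e_1,\dots,e_p$ are the distinct domain elements in it. Let $\Psi$ be the conjunction of $T$ and

$$\forall\overline x\ \big(Q_1(x_1)\land\dots\land Q_p(x_p)\supset\neg E[\overline x]\big).$$

Colour $I$ by $Q_i=\{e_i\}$. This colouring has no expansion satisfying $\Psi$. By Lemma 1, the same holds for its substructure on some set $U$ with at most $R$ elements. There are finitely many possibilities for $E[\overline x]$, so $R$ can be chosen to depend only on $T$, $\mathcal K$ and $w$.

An expansion of $I$ that satisfies all instances with support in $U\cup\{e_1,\dots,e_p\}$ must satisfy $E[\overline e]$. Otherwise its restriction to $U$ would satisfy $\Psi$. Taking these boundedly many instances for every clause of $F$ gives a complete selection. □

## 4. Selecting Instances

In this section the predicates of $\sigma$ have arity at most two. The other predicates are unrestricted. We first describe a lower bound on $\mathrm{opt}(I)$, and then construct a selection that matches it.

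### 4.1 Critical Regions

**Definition 5.** Let $J$ be a $\sigma$-structure and $\overline B=(B_1,\dots,B_j)$ a tuple of subsets of its domain, with $0\le j\le k$. An expansion of $J$ is *concentrated on $\overline B$* if each of its violations meets every $B_i$. The pair $(J,\overline B)$ is *critical* if $J$ has an expansion that is concentrated on $\overline B$ and has at least one violation.

**Lemma 6.** *If $(I,\overline B)$ is critical, then every complete selection contains an instance whose support meets every $B_i$.*

*Proof.* The expansion in Definition 5 is not a model of $T$. It therefore falsifies an instance of the selection, and the support of this instance is a violation. □

**Example 2.** Let $T$ consist of $\forall x\,y\ (x<y\land P(x)\supset P(y))$, and let $d<e$. If $e$ is the successor of $d$, make $P$ true at $d$ and after $e$, and false elsewhere. The only violation is $\{d,e\}$, so $(I,\{d\},\{e\})$ is critical. If some $z$ lies between $d$ and $e$, the pair is not critical: whenever $\{d,e\}$ is a violation, so is $\{d,z\}$ or $\{z,e\}$.

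Criticality quantifies over expansions of the whole input. We approximate it by a first-order property.

**Definition 7.** Let $r\ge1$. The pair $(J,\overline B)$ is *$r$-critical* if there is a nonempty set $A$ of at most $k$ elements such that, for every set $U$ of at most $r$ elements, $J|(A\cup U)$ has an expansion that is concentrated on $\overline B$ and has $A$ as a violation.

The condition on $A$ and $U$ depends only on the quantifier-free type of tuples listing these sets, and it can be tested by exhaustive search. Hence we can compute a sentence

$$\mathrm{Crit}_{r,j}\ =\ \exists x_1\cdots x_k\ \forall y_1\cdots y_r\ \theta,$$

with $\theta$ quantifier-free over $\sigma\cup\{B_1,\dots,B_j\}$, that expresses $r$-criticality. Its quantifier rank is $k+r$.

**Lemma 8.**

1. *Every critical pair is $r$-critical for all $r$.*
2. *For every lwqo class $\mathcal K$ there is a number $r_0$ such that, for $r\ge r_0$ and $J\in\mathcal K$, every $r$-critical pair $(J,\overline B)$ is critical.*

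*Proof.* For (1), let $A$ be a violation of the expansion in Definition 5, and restrict that expansion to $A\cup U$.

For (2), let $1\le s\le k$ and $0\le j\le k$. Using unary predicates $A,B_1,\dots,B_j$, let $\Psi_{s,j}$ say that every violation meets every $B_i$, and that every $s$-element subset of $A$ is a violation. This is a universal sentence. Let $r_0$ be the largest of the numbers that Lemma 1 gives for these sentences.

Suppose $A$ witnesses that $(J,\overline B)$ is $r$-critical, and let $s=|A|$. For every nonempty $U$ with $|U|\le r$, the substructure on $A\cup U$ has an expansion satisfying $\Psi_{s,j}$. So does the substructure on $U$, by restriction. By Lemma 1, $(J,A,\overline B)$ has such an expansion, and this expansion witnesses criticality. □

For the rest of this section, fix $r\ge1$ and put $\rho=k+r$.

### 4.2 Frames and Samples

Next we replace the input by small parts that cannot be distinguished from it by sentences of rank $\rho$.

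**Definition 9.** Let $E\subseteq D$. Elements $d,d'\in E$ are *twins in $E$* if, for all $e\notin E$ and all binary $P\in\sigma$, the atoms $P(d,e)$ and $P(d',e)$ have the same value in $I$, and so do $P(e,d)$ and $P(e,d')$. Let $I_E$ be $I|E$ with a new unary predicate for each twin class. A nonempty set $G\subseteq E$ *represents* $E$ if $I_E|G\equiv_\rho I_E$.

**Lemma 10.**

1. *If $G$ represents $E'$ and $E'$ represents $E$, then $G$ represents $E$.*
2. *If $E_1,\dots,E_m$ partition $E$ and each $G_i$ represents $E_i$, then $\bigcup_iG_i$ represents $E$. The equivalence still holds after adding unary predicates for unions of the parts $E_i$.*

*Proof.* If $E'\subseteq E$, then twins in $E'$ are twins in $E$. On $E'$, the twin predicates of $I_E$ are therefore unions of those of $I_{E'}$. In (1), this gives $I_E|G\equiv_\rho I_E|E'\equiv_\rho I_E$.

For (2), Duplicator plays a winning strategy in each part separately. Every answer lies in the same part and in the same twin class of that part. This preserves all unary predicates and all relations within a part. If $d,e$ lie in different parts and are matched with $d',e'$, then $P(d,e)$, $P(d',e)$ and $P(d',e')$ have the same value. So relations between parts are preserved too. □

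A *layout* of $I$ is a rooted ordered tree whose leaves are the elements of $D$ and whose inner nodes have at least two children. We write $D_v$ for the set of leaves in the subtree of $v$. By the first $c$ members of a sequence we mean all of them if there are fewer than $c$.

**Definition 11.** A *frame* for $I$ consists of a layout, a number $c\ge2$, and a *core* $K(v)\subseteq D_v$ for every node $v$, such that:

- (F1) if $v_1,\dots,v_m$ are consecutive siblings and $m>c$, then $D_{v_1}\cup\dots\cup D_{v_c}$ represents $D_{v_1}\cup\dots\cup D_{v_m}$;
- (F2) $K(v)$ represents $D_v$;
- (F3) the core of an inner node is contained in the union of the cores of its first $c$ children.

Fix a frame. Let $h$ be its height and $b$ the largest size of a core. Frames are constructed in Sections 5 and 6.

**Definition 12.** A *focus* is a possibly empty set $X$ of at most $k$ nodes, none of which is an ancestor of another. The nodes in $X$ and their ancestors are *marked*. The root is *visible*. Another node is *visible* if its parent is marked and

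- it is among the first $c$ children of its parent, or
- one of the $c$ siblings immediately before it is marked.

The *sample* $G(X)$ is the union of the cores of all marked or visible nodes. We write $\overline B_X$ for the tuple of sets $D_x$ with $x\in X$.

There are at most $k(h+1)$ marked nodes, and each makes at most $2c$ nodes visible. Hence

$$|G(X)|\le b\,\big(1+(2c+1)k(h+1)\big).\tag{1}$$

**Lemma 13.** *For every focus $X$ we have $(I,\overline B_X)|G(X)\equiv_\rho(I,\overline B_X)$. Moreover, $|G(X)\cap D_x|\le cb$ for every $x\in X$.*

*Proof.* If $X$ is empty, then $G(X)$ is the core of the root and (F2) applies. Suppose $X$ is nonempty. By (F3) and induction from the leaves upwards, $G(X)$ consists of the marked leaves and the cores of the unmarked visible nodes.

A *run* is a maximal sequence of consecutive unmarked children of a marked node. Partition $D$ by taking one part for each marked leaf, and one part for each run, consisting of all leaves below that run. The visible members of a run are exactly its first $c$ members. By (F1), (F2) and Lemma 10, their cores together represent the part of the run. So the intersection of $G(X)$ with each part represents that part.

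A node $x\in X$ has no marked children, so $D_x$ is a single part. The first claim now follows from Lemma 10(2), and the second from the description of the visible nodes. □

The next lemma is the key step. Any node of a focus can be dropped or moved to the right without losing the sample outside that node.

Give each node $v$ a weight equal to the number of nodes that do not come before $v$ in preorder. Weights are positive and decrease along the preorder. The *weight* of a focus is the total weight of its marked nodes.

**Lemma 14.** *For every focus $X$ and every $x\in X$ there is a focus $X'$ of smaller weight such that $G(X)\setminus D_x\subseteq G(X')$.*

*Proof.* Unmark $x$. If $x$ has a next sibling $x^+$, mark $x^+$, unless it is marked already. The new set of marked nodes is closed under ancestors and has smaller weight. Let $X'$ consist of its members without marked children. Apart from members of $X\setminus\{x\}$, the set $X'$ contains at most one node: $x^+$ if that exists, and otherwise the parent of $x$. So $X'$ is a focus.

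Nodes in the subtree of $x$ have their cores in $D_x$. It suffices to show that every other node $v$ that was marked or visible is still marked or visible. If $v$ was marked, it still is. If $v$ was visible and is not the root, its parent is still marked. The reason for its visibility is unchanged, unless that reason was that $x$ is among the $c$ siblings before $v$. In that case either $v=x^+$, which is marked, or $x^+$ is among the $c$ siblings before $v$. □

### 4.3 The Selection

**Definition 15.** The selection $S_r$ contains an instance with support $A$ if there is a focus $X$ such that

1. $(I,\overline B_X)$ is $r$-critical,
2. $A\subseteq G(X)$, and
3. $A$ meets $D_x$ for every $x\in X$.

**Lemma 16.** *Let $X$ be a focus and $M$ an expansion of $I|G(X)$. Suppose that $M$ satisfies*

- *all instances of $S_r$ with support in $G(X)$, and*
- *for each $x\in X$, all instances with support in $G(X)\setminus D_x$.*

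*Then $M$ is a model of $T$.*

*Proof.* By the second assumption, $M$ is concentrated on $\overline B_X$. Suppose some instance is false in $M$. Then $(I,\overline B_X)|G(X)$ is critical, and satisfies $\mathrm{Crit}_{r,|X|}$ by Lemma 8(1). By Lemma 13, $(I,\overline B_X)$ satisfies this sentence too. The false instance thus meets all three conditions of Definition 15. This contradicts the first assumption. □

**Proposition 17.** *The selection $S_r$ is complete.*

*Proof.* Let $M$ be an expansion of $I$ that satisfies $S_r$. We show by induction on the weight of a focus $X$ that $M|G(X)$ is a model of $T$. For every $x\in X$, Lemma 14 and the induction hypothesis show that $M$ satisfies the instances with support in $G(X)\setminus D_x$. Lemma 16 then gives the claim for $X$.

The support $A$ of any instance is itself a focus, consisting of leaves, and $A\subseteq G(A)$. So $M$ satisfies every instance. □

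Proposition 17 holds for every $r$ and does not use well-quasi-ordering. A small value of $r$ can affect the size of the selection, but not its correctness.

**Proposition 18.** *Let $I$ belong to an lwqo class, and let $r\ge r_0$, with $r_0$ as in Lemma 8. Then*

$$|S_r|\le\gamma\,(h+1)^k\,\mathrm{opt}(I),$$

*where $\gamma$ depends only on $T$, $b$ and $c$.*

*Proof.* Let $S^*$ be a smallest complete selection, and fix $j\le k$. Consider the foci $X$ with $j$ nodes for which $(I,\overline B_X)$ is $r$-critical. By Lemmas 8 and 6, each has an instance in $S^*$ whose support meets all its sets $D_x$. A support meets $D_v$ for at most $k(h+1)$ nodes $v$. So there are at most $(k(h+1))^j\,\mathrm{opt}(I)$ such foci.

A support selected because of $X$ contains an element from each of the $j$ disjoint sets $G(X)\cap D_x$, and at most $k-j$ further elements of $G(X)$. By Lemma 13, there are at most $(cb)^j(|G(X)|+1)^{k-j}$ such supports. Each is the support of at most $|T|k^k$ instances. Multiplying these numbers, applying (1) and summing over $j$ proves the claim. □

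## 5. Labelled Orders

In this section the inputs are labelled orders. We show that $r_0$ is computable, and that there are first-order definable frames of constant height.

### 5.1 Computing the Threshold

The following lemma rests on the stretching argument of Ramsey (1930).

**Lemma 19.** *For labelled orders, a number $R$ as in Lemma 1 can be computed from $\Psi$. Hence $r_0$ can be computed from $T$ and $\sigma$.*

*Proof.* Let $L$ consist of the empty word and all coloured words that have an expansion satisfying $\Psi$. This language is decidable and closed under scattered subwords. Let $L_\ell$ be the set of words all of whose scattered subwords of length at most $\ell$ lie in $L$. We need an $\ell$ with $L_\ell\subseteq L$. One exists by Lemma 1, so it suffices to decide this inclusion.

The language $L_\ell$ is effectively regular and closed under subwords. It is therefore a finite union of *products*, that is, concatenations of factors $\{a,\varepsilon\}$ and $\Gamma^*$, where $a$ is a letter and $\Gamma$ a set of letters (Abdulla, Collomb-Annichini, Bouajjani, & Jonsson, 2004). Such a representation can be found by enumeration.

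For a product $P$, form the word $P[m]$ by replacing each $\{a,\varepsilon\}$ by $a$, and each $\Gamma^*$ by $m$ copies of a fixed word listing $\Gamma$. Each $P[m]$ lies in $P$, and each word of $P$ is a subword of some $P[m]$. So $P\subseteq L$ iff $P[m]\in L$ for all $m$.

Give index $i$ to the positions in the $i$th copy of any starred factor. For $Z\subseteq\{1,\dots,m\}$, the positions with index in $Z$ or without an index form a copy of $P[|Z|]$. Let $p$ be the number of variables of $\Psi$. By Ramsey's theorem we can compute $m_0$ such that every expansion of $P[m_0]$ has a set $H$ of $p$ indices with the following property: for each $s\le p$, all $s$-element subsets of $H$ induce the same expansion $M_s$ of $P[s]$.

Suppose $P[m_0]\in L$, and take the $M_s$ from an expansion satisfying $\Psi$. Then $M_p\models\Psi$. For $m\ge p$, expand $P[m]$ as follows. An atom whose arguments use exactly $s\le p$ indices gets the value of the corresponding atom of $M_s$. The remaining atoms over $\Sigma\setminus\sigma$ are false. Every set of $p$ indices now induces a copy of $M_p$, and any $p$ positions lie in such a copy. So this expansion satisfies $\Psi$. It follows that $P\subseteq L$ iff $P[m_0]\in L$, which is decidable. □

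### 5.2 First-Order Bounds

We use a first-order version of Simon's (1990) factorization forest theorem.

**Theorem 20** (Bojańczyk, Kiefer, & Lhote, 2019, Theorem 15 of the arXiv version)**.** *Let $g$ be a homomorphism from the nonempty words over a finite alphabet to a finite aperiodic semigroup. There are a first-order formula $\varphi[x]$ and a number $h$ with the following properties. In every word, the positions satisfying $\varphi$ are the first positions of the blocks of a partition into intervals. A word of length at least two has at least two blocks. If a word has at least three blocks, they all have the same image under $g$. Partitioning the blocks recursively reaches single letters within $h$ rounds.*

We can now prove the main theorem. Running times refer to a random access machine that receives $I$ as a word.

**Theorem 21.** *Let $\sigma$ consist of $<$ and unary predicates. From $\sigma$ and a universal theory $T$ one can compute a selection bound $\beta$ such that, for every labelled order $I$:*

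1. *$T^\beta$ is $I$-equivalent to $T$;*
2. *$\beta$ selects $O(\mathrm{opt}(I))$ instances;*
3. *for every fixed $w$, $\beta$ selects $O(|F|)$ instances, where $F$ is any $I$-equivalent set of ground clauses over $\Sigma$ with at most $w$ literals each;*
4. *$\mathrm{Gr}_{\mathrm{red}}(T^\beta,I)$ can be produced in time $O(n+\mathrm{opt}(I))$.*

*Proof.* Compute $r=r_0$ by Lemma 19, and put $\rho=k+r$ and $c=2^\rho$. On words, $\equiv_\rho$ is a congruence for concatenation, and $u^c\equiv_\rho u^m$ for all $m\ge c$. Its classes thus form a finite aperiodic semigroup. Apply Theorem 20 to the quotient map.

A suitable pair $(\varphi,h)$ can be found by enumeration. Indeed, each $\equiv_\rho$-class is first-order definable. For a given pair, the required properties therefore say that a certain first-order sentence holds in all finite words, and this is decidable (Büchi, 1960).

The recursive partition of $I$ is a layout of height at most $h$. An interval has only one twin class. If a node has more than $c$ children, their words are all $\equiv_\rho$-equivalent, so (F1) follows from $u^c\equiv_\rho u^m$. Let the core of a leaf be that leaf, and the core of an inner node the union of the cores of its first $c$ children. Then (F3) holds, and (F2) follows by induction from (F1) and Lemma 10. We obtain a frame with $b\le c^h$. Since $h$, $c$ and $c^h$ do not depend on $I$, Propositions 17 and 18 show that $S_r$ is complete and has $O(\mathrm{opt}(I))$ instances.

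It remains to define $S_r$ in first-order logic. For each $t\le h$ there is a formula saying that two positions lie below the same node of depth $t$. The formula for $t+1$ is obtained from that for $t$ by relativizing $\varphi$ to the interval of the node. We can thus refer to a node by its depth and any position below it, and define the ancestor relation and the sibling order.

As $c$ is constant, being marked and being visible are definable from the nodes of a focus. A position $d\in D_v$ lies in $K(v)$ iff every node after $v$ on the path from $v$ to $d$ is among the first $c$ children of its parent. So membership in $G(X)$ is definable. Condition 1 of Definition 15 is expressed by $\mathrm{Crit}_{r,j}$, with each $B_i$ replaced by the definition of the corresponding interval. Let $\beta_C[\overline x]$ say that a focus as in Definition 15 exists for the support of $\overline x$. This is a finite disjunction over the number of nodes and their depths, with one existential quantifier per node. We have proved (1) and (2).

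Statement (3) follows from (2) and Proposition 4. For (4), the answers to a fixed first-order query on a word can be enumerated with linear preprocessing and constant delay (Bagan, 2006). Each selected instance is simplified in constant time. □

### 5.3 Consequences

The first consequence concerns the best worst-case size.

**Corollary 22.** *Let $f(n)$ be the maximum of $\mathrm{opt}(I)$ over labelled orders with at most $n$ elements. Then either $f=0$, or $f(n)=\Theta(n^e)$ for an integer $0\le e\le k$. One can decide which case holds and compute $e$.*

*Proof.* For each clause $C$, take a deterministic automaton for $\beta_C$ that reads words with the values of the variables marked. Erase the marks and take the disjoint union of the resulting automata. The number of accepting runs on $I$ is the number of selected instances. This number is $O(n^k)$, and it is $\Theta(\mathrm{opt}(I))$ by Theorem 21. For a polynomially ambiguous automaton with nonempty language, the largest number of accepting runs on words of length at most $n$ is $\Theta(n^e)$ for a computable integer $e$ (Weber & Seidl, 1991). □

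Removing implied clauses can make a formula harder to refute. Here the loss is limited.

**Corollary 23.** *On labelled orders, all non-tautological clauses of $\mathrm{Gr}_{\mathrm{red}}(T,I)$ can be derived from $\mathrm{Gr}_{\mathrm{red}}(T^\beta,I)$ by resolution and weakening, in $O(n^k)$ steps in total, using clauses of bounded length.*

*Proof.* Process the foci in order of increasing weight, as in Proposition 17. Each sample has bounded size. Lemma 16 is therefore an entailment between sets of clauses over boundedly many atoms, and has a derivation of bounded size. The layout has fewer than $2n$ nodes, so there are $O(n^k)$ foci. □

Theorem 21 can also be used when the input contains further relations of any arity. We treat them as expansion predicates when computing $\beta$, and evaluate them during grounding. The result is correct for all data. It is optimal up to a constant among selections that are complete for every interpretation of the additional relations.

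Likewise, if $T$ is part of a larger theory, for instance one with inductive definitions, replacing $T$ by $T^\beta$ preserves the models. The guarantee then concerns the redundancy within $T$.

## 6. Other Input Structures

We now consider inputs with other binary relations.

### 6.1 Inputs of Bounded Width

A layout is *binary* if every inner node has two children. Its *width* is the largest number of twin classes of a set $D_v$. A graph class has binary layouts of bounded width iff it has bounded clique-width (Rao, 2008). The following balancing lemma is standard (cf. Courcelle & Vanicat, 2003).

**Lemma 24.** *From a binary layout of width $t$ one can compute, in polynomial time, a binary layout of height $O(1+\log n)$ and width at most $t\cdot4^{|\sigma|t}$.*

*Proof.* A *piece* is a set $D_u$, or a set $D_u\setminus D_v$ with $v$ below $u$. The twin class of an element in $D_u\setminus D_v$ is determined by its class in $D_u$ and its relations to the classes of $D_v$. So every piece has at most $t\cdot4^{|\sigma|t}$ twin classes. We split pieces of size $m\ge2$ recursively, omitting empty sets.

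For a piece $D_u$, let $z$ be the lowest node in the subtree of $u$ with $|D_z|>m/2$. Split the piece into $D_u\setminus D_z$ and $D_z$, and then split $D_z$ according to the children of $z$. The three resulting pieces have size at most $m/2$.

For a piece $D_u\setminus D_v$, let $z$ be the lowest node on the path from $u$ to $v$ with $|D_z\setminus D_v|>m/2$. Let $z'$ be its child on that path and $z''$ its other child. Split the piece into $D_u\setminus D_z$ and $D_z\setminus D_v$, and the latter into $D_{z'}\setminus D_v$ and $D_{z''}$. Of the three resulting pieces, only $D_{z''}$ can be larger than $m/2$, and it is of the first kind. Hence sizes are halved within four levels. □

**Theorem 25.** *Let $\mathcal K$ be an lwqo class of structures with predicates of arity at most two, and let $t\in\mathbb N$. For every universal theory $T$ there is a polynomial-time algorithm that, given $I\in\mathcal K$ and a binary layout of width at most $t$, computes a complete selection with*

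$$O\big((1+\log n)^k\,\mathrm{opt}(I)\big)$$

*instances.*

*Proof.* Take $r=r_0$, $\rho=k+r$ and $c=2$, and balance the layout by Lemma 24. Condition (F1) holds vacuously. The core of a leaf is that leaf. If $v$ has children $v_1,v_2$, then $K(v_1)\cup K(v_2)$ represents $D_v$ by Lemma 10. Let $K(v)$ be a smallest subset of this union that represents $D_v$. This gives a frame.

We claim that the cores have bounded size. Name the twin classes by predicates from one fixed finite set. Each structure $I_{D_v}|K(v)$ is a colouring of a member of $\mathcal K$ with no proper $\equiv_\rho$-equivalent substructure. If two such colourings are $\equiv_\rho$-equivalent and one embeds in the other, they are isomorphic. So each $\equiv_\rho$-class contains finitely many of them up to isomorphism, and there are finitely many classes. This proves the claim.

Each core can therefore be found by exhaustive search among the subsets of $K(v_1)\cup K(v_2)$. There are polynomially many foci, and the conditions of Definition 15 can be tested in polynomial time. Propositions 17 and 18 complete the proof. □

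The number $r_0$ is built into this algorithm. We do not claim that it is computable for an arbitrary class $\mathcal K$.

By Kruskal's (1960) theorem, the structures over a fixed vocabulary that have a binary layout of width one form an lwqo class. They include equivalence relations, forests with their ancestor relation, and series-parallel orders. Theorem 25 thus applies to partitions, taxonomies and nested precedence constraints, with arbitrary unary attributes.

For graphs, no layout has to be supplied. A graph class is *2-wqo* if its colourings by a single unary predicate contain no infinite antichain.

**Corollary 26.** *Let $\mathcal G$ be a hereditary 2-wqo graph class, and let $\sigma$ consist of the edge relation and unary predicates. For every universal theory, a complete selection with $O((1+\log n)^k\,\mathrm{opt}(I))$ instances can be computed in polynomial time on all inputs whose graph is in $\mathcal G$.*

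*Proof.* The class $\mathcal G$ has bounded clique-width (Duron, Mählmann, & Toruńczyk, 2026, Theorem 1.3). It is therefore lwqo (Dumas & Lopez, 2026, Theorem 5), and so is the class of inputs. A clique-width expression with boundedly many labels can be computed in polynomial time (Oum & Seymour, 2006). Its parse tree gives a binary layout of bounded width, so Theorem 25 applies. □

### 6.2 Limits

**Theorem 27.** *Let $d\in\mathbb N$.*

1. *Let $\mathcal G$ be a hereditary graph class of bounded clique-width that is not 2-wqo. Unless NP ⊆ P/poly, there is a universal theory for which no polynomial-time algorithm computes complete selections of size $O(n^d\,\mathrm{opt}(I))$ on coloured members of $\mathcal G$.*
2. *Unless P = NP, the same holds for labelled orders expanded with their successor relation.*

*Proof.* Fix a finite set of tiles, with horizontal and vertical compatibility relations, for which it is NP-complete to decide whether a given first row of $m$ tiles extends to an $m\times m$ tiling. Such a set arises from the usual encoding of a fixed nondeterministic machine (see van Emde Boas, 1997).

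Suppose that an input contains elements $p_1,\dots,p_m$, and that a fixed existential formula $Next[x,y]$ holds exactly for the pairs $(p_i,p_{i+1})$. Use unary input predicates to mark these elements, the element $p_1$, and the given row.

Let $T_0$ have a binary expansion predicate for each tile. It says that every pair $(p_i,p_j)$ carries a tile, that the first row carries the given tiles, and that neighbouring pairs do not carry incompatible tiles. Since $Next$ occurs only in antecedents, $T_0$ is universal. The input has an expansion satisfying $T_0$ iff the tiling exists.

Let $k_0$ be the largest number of variables in a clause of $T_0$. Obtain $T$ by adding $\forall\overline x\ Q(\overline x)$, where $Q$ is a new predicate of arity $q=k_0+d+1$. If there is no tiling, the instances of $T_0$ form a complete selection, so $\mathrm{opt}(I)=O(n^{k_0})$. If there is a tiling, every complete selection contains all $n^q$ instances of the new clause. For large $n$, the size of the output of an $O(n^d)$-approximation thus decides the tiling problem. Taking the successor relation for $Next$ proves (2).

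For (1) we use Theorem 6 of Dumas and Lopez (2026), by which $\mathcal G$ existentially transduces all paths. It gives a fixed existential formula $\eta[x,y]$ with the following property. For every $m$, some colouring of a graph in $\mathcal G$ has distinct vertices $p_1,\dots,p_m$ such that $\eta[p_i,p_j]$ holds iff $|i-j|=1$.

Keep only these vertices and witnesses for the formulas $\eta[p_i,p_{i+1}]$. The resulting graph is in $\mathcal G$ and has $O(m)$ vertices. As $\eta$ is existential, it holds for no new pair. Give each $p_i$ an additional colour $i\bmod 3$. Let $Next[x,y]$ say that $\eta[x,y]$ holds, that both vertices have such a colour, and that the colour of $y$ follows that of $x$ modulo 3. This graph depends only on $m$, so it can be supplied as advice in the reduction above. □

**Corollary 28.** *Assume NP ⊄ P/poly, and let $\mathcal G$ be a hereditary graph class of bounded clique-width. The following are equivalent.*

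1. *For every universal theory, complete selections within a polylogarithmic factor of optimal can be computed in polynomial time on coloured members of $\mathcal G$.*
2. *$\mathcal G$ is 2-wqo.*

*Proof.* Combine Corollary 26 with Theorem 27(1) for $d=1$. □

The restriction to universal theories in Theorem 21 cannot simply be dropped either. On a linear order, the complement of the successor relation is existentially definable. Theorem 27(2) therefore also applies to plain labelled orders if clauses may contain disjuncts $\exists z\,(x<z\land z<y)$.

## 7. Related Work

**Grounding.** The closest work is that of Wittocx et al. (2010), from which we take the idea of symbolic bounds that are computed once and reused for all inputs. Their Proposition 23 guarantees that suitable bounds do not enlarge the grounding on satisfiable inputs. Vaezipoor et al. (2011) and Wittocx, Denecker, and Bruynooghe (2013) develop the underlying propagation further. These methods cover richer theories and inputs than ours, but Example 1 shows that they can be polynomially far from optimal. We know of no earlier grounder that is guaranteed to be near-optimal on each input for a comparable class of theories.

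Clause splitting (Claessen & Sörensson, 2003) and body-decoupled grounding (Besin, Hecher, & Woltran, 2022) introduce auxiliary atoms and can beat $\mathrm{opt}(I)$. Our results apply to any universal theory that such a rewriting produces. Lazy grounding (De Cat, Denecker, Bruynooghe, & Stuckey, 2015) generates instances during search. Complete instantiation (Ge & de Moura, 2009) finds instances that preserve satisfiability, whereas we preserve all models.

**Redundancy.** Deciding whether an arbitrary CNF has an equivalent subset of a given size is $\Sigma_2^p$-complete (Liberatore, 2005). For the first sentence of Example 1, the problem is transitive reduction (Aho, Garey, & Ullman, 1972). Tuza (1992) proved that weak saturation numbers of hypergraphs grow like integer powers of $n$. His use of small sets that must be covered by some edge is a precursor of Lemma 6, for one closure rule on an unordered set without data. For the non-redundancy of arbitrary constraint networks, every rational exponent of at least one occurs (Brakensiek, Guruswami, Jansen, Lagerkvist, & Wahlström, 2025), in contrast to Corollary 22.

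**Logic and automata.** Sankaran, Adsul, and Chakraborty (2014) relate well-quasi-ordering to the existence of small equivalent substructures, which we use in Theorem 25. Bounded parts of factorization forests, similar to our cores, are used to analyse the growth of transducers (Douéneau-Tabot, 2021; Bojańczyk, 2023). Our addition is the exchange argument of Lemmas 14 and 16, which turns the lower bound from critical regions into a complete selection.

## 8. Conclusions

For function-free universal theories on labelled orders, the choice of instances to ground can be automated up to a constant factor on every input. First-order bounds are expressive enough for this, and the grounding can be produced in time linear in the input plus the optimum. With a polylogarithmic factor, the construction extends to all hereditary 2-wqo graph classes.

The results concern a fixed theory. The constants come from Ramsey's theorem and from first-order types, and we have no useful estimate for them and no implementation. Since the selection is complete for every $r$, it is safe to experiment with small values. It remains open whether the logarithmic factors in Theorem 25 can be removed, and whether similar guarantees are possible against groundings with long clauses or auxiliary atoms.
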